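# Approximate Wavelet Tracking by Voting: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cormode, Garofalakis and Sacharidis showed that a near-optimal $B$-term Haar representation of a multi-dimensional update stream can be tracked with small space, update time and query time, provided that $B$ terms capture an $\eta$ fraction of the energy. We give a short, self-contained proof of their theorem. The search for large coefficients keeps a list of index prefixes, and each column of a hash table casts one vote for a member of the list. Counting votes bounds the length of the list, and one application of Markov's inequality controls the noise. The proof needs only pairwise independence, and uses no norm estimation, analysis of false positives or error-correcting code. For relative loss $\epsilon$, space and query time grow with the square of $B/(\epsilon\eta)$ rather than its cube. As in the original, the guarantee is probabilistic and concerns a stream fixed independently of the hash functions.

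## 1 Introduction

The largest wavelet coefficients of a data array often make a good summary of it. When the array is presented as a stream of insertions and deletions, the summary must be recovered from a small sketch. Gilbert et al. [7] showed that little space suffices, but their query examines every coefficient. Cormode, Garofalakis and Sacharidis [4] removed this scan with the *Group-Count Sketch* (GCS). Their main result, [4, Theorem 4], makes space, update time and query time polylogarithmic in the domain size, for fixed dimension and accuracy parameters.

The difficulty is to locate the large coefficients, and the existing proofs follow two routes. The first descends a tree of index ranges and estimates the energy of each range [4, 9, 10]. It needs a norm estimator, and it must show both that the right ranges are kept and that the wrong ones are dropped. The second isolates a coefficient in a hash bucket and reads its index from noisy bits [1, 8, 12]. It needs an efficiently decodable error-correcting code of constant rate.

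**Our Contributions.** We prove [4, Theorem 4] with neither tool. We keep the GCS data structure, change its dimensions, and replace its query by a vote. Three things become simpler.

- The only moment computed is the second moment of a signed sum. Fourth moments and four-wise independence are not needed.
- The search has no energy threshold. It never estimates the norm of the data or of any range.
- Wrong candidates are never analyzed. Few of them survive, on every run, because there are few votes.

The resulting space and query bounds are smaller than those of [4] by a factor $B/(\epsilon\eta)$, and the update bound is the same. The auxiliary Theorems 2 and 3 of [4], on group energies and threshold search, are neither used nor reproved.

## 2 Preliminaries

### 2.1 Stream Model and Hashing

Let $N\ge2$ be a power of two, and write $[m]=\{0,\dots,m-1\}$. The array $a$ is indexed by $[N]^d$ and is initially zero. An update $(x,u)$ adds $u$, of either sign, to $a[x]$. The stream does not depend on the algorithm's random choices, and probabilities refer to one query. As in [4], space is counted in counters, and arithmetic on a counter or an index takes constant time. Norms are Euclidean. Logarithms are binary, and are taken to be at least 1 inside $O(\cdot)$.

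Every hash function is *pairwise independent*: its values at two distinct points are independent and uniform. Different functions are drawn independently. For $p$-bit keys and $q$-bit values, the map $x\mapsto\lfloor((\alpha x+\beta)\bmod 2^{p+q})/2^p\rfloor$, with $\alpha,\beta$ independent and uniform in $[2^{p+q}]$, has this property [6]. It takes constant space and time.

We use the usual majority bound in the following form.

**Lemma 1.** *If each of $t$ independent trials fails with probability at most $1/16$, then more than $t/2$ of them succeed, except with probability at most $2^{-t}$.*

*Proof.* Otherwise some set of $\lceil t/2\rceil$ trials all fail. There are at most $2^t$ such sets, and each does so with probability at most $16^{-t/2}=4^{-t}$. ∎

### 2.2 Haar Wavelet Basics

The one-dimensional Haar basis consists of the constant vector $N^{-1/2}$ and one vector for each dyadic interval $I$ of length at least 2. That vector equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere. The *standard* $d$-dimensional basis consists of all $d$-fold tensor products of these vectors [14].

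Put $L=d\log N$. Concatenating the $d$ one-dimensional indices labels the basis vectors $\psi_i$ by strings $i\in\{0,1\}^L$, which we call *items*. Let $w_i=\langle a,\psi_i\rangle$. We need two properties.

**Orthonormality.** We have $\|w\|=\|a\|$, and every $R=\sum_{i\in\Lambda}z_i\psi_i$ satisfies
$$\|a\|^2-\|a-R\|^2=\sum_{i\in\Lambda}\big(w_i^2-(z_i-w_i)^2\big).\tag{1}$$

**Locality.** An update $(x,u)$ adds $u\psi_i[x]$ to $w_i$. In one dimension, $x$ lies in the support of $1+\log N$ basis vectors. In general, therefore, $D=(1+\log N)^d$ coefficients change. A depth-first enumeration of the $d$ factors lists the changes in time $O(D)$. We follow [4] in writing $D=O(\log^d N)$.

## 3 Problem Formulation and Overview of Approach

Let $\mathrm{OPT}$ be the sum of the $B$ largest values $w_i^2$. This is the energy of the best $B$-term representation. Theorem 4 of [4] assumes $\mathrm{OPT}\ge\eta\|a\|^2$ and produces, with probability at least $1-\delta$, a representation with at most $B$ terms and energy at least $(1-\epsilon)\eta\|a\|^2$. With
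$$\lambda=\log\frac{Bd\log N}{\epsilon\eta\delta},$$
its space and query time are $O\big((B/\epsilon\eta)^3\,d\log N\cdot\lambda\big)$, and its update time is $O(d\log^{d+1}N\cdot\lambda)$.

The output $R=\sum_{i\in\Lambda}z_i\psi_i$ has estimated coefficients, so its energy can be read in three ways: as $\|R\|^2$, as $\sum_{i\in\Lambda}w_i^2$, or as the reduction in error (1). We prove the bound for all three.

**Our Approach.** Like [4], we sketch $w$ directly and determine the large items one bit at a time. Two observations drive the search.

– *A column can recognize a prefix.* Hash items to the columns of a table, and their prefixes to its rows. A large item is likely to dominate its column, so the largest counter in that column lies in the row of its prefix. A row number is too short to spell out the prefix, but it suffices to pick the prefix from a short list.

– *Voting keeps the list short.* Give each column one vote. With $t$ tables of $c$ columns, at most $2c$ candidates can collect more than $t/2$ votes, whatever the counters contain.

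## 4 Our Solution: The Synopsis and the Vote

All the procedures below commute with positive scaling of $w$, and the final output is zero if $w=0$. In the analysis we therefore assume $\|w\|=1$.

**The Synopsis.** Write $i|_\ell$ for the first $\ell$ bits of $i$. A *table* of level $\ell$ is an array $T$ of counters with $b$ rows and $c$ columns, initially zero, together with its own hash functions
$$h:\{0,1\}^\ell\to[b],\qquad f:\{0,1\}^L\to[c],\qquad \xi:\{0,1\}^L\to\{\pm1\}.$$
When $u$ is added to $w_i$, we add $\xi(i)u$ to $T[h(i|_\ell)][f(i)]$. This is one repetition of the GCS of [4]. When $b=1$ the level is irrelevant, and the table is one repetition of the Count-Sketch [2].

Fix an item $i$. The *noise* in row $x$ of its column is
$$e_x=\sum_{j\ne i:\ f(j)=f(i),\ h(j|_\ell)=x}\xi(j)\,w_j .$$
Thus $T[x][f(i)]$ equals $\xi(i)w_i+e_x$ in row $x=h(i|_\ell)$, and equals $e_x$ in every other row.

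**Lemma 2.** *In a table with $c$ columns, for every item $i$ and every $\theta>0$,*
$$\Pr\big[\max_x|e_x|\ge\theta\big]\le\frac1{c\,\theta^2}.$$

*Proof.* Condition on $h$ and $f$. Since $\mathbb E[\xi(j)\xi(j')]=0$ for $j\ne j'$, the expectation of $\sum_xe_x^2$ is the sum of $w_j^2$ over all $j\ne i$ with $f(j)=f(i)$. Each $j\ne i$ satisfies this condition with probability $1/c$. Hence $\mathbb E\sum_xe_x^2\le1/c$, and Markov's inequality gives the claim. ∎

Our synopsis has two parameters, a power of two $k$ and a positive integer $t$. From now on, let $c=128k$ and $b=128c$. We maintain:

- for each level $\ell=1,\dots,L$, a set of $t$ *search tables* with $b$ rows and $c$ columns;
- $t$ *value tables* with one row and $16k^2$ columns.

**Searching for Large Coefficients.** Call an item $i$ *heavy* if $w_i^2>\|w\|^2/k$. There are at most $k$ heavy items.

> SEARCH. Let $S_0$ consist of the empty string. For $\ell=1,\dots,L$:
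>
> 1. Form the candidate list $P_\ell=\{v0,\,v1:v\in S_{\ell-1}\}$.
> 2. In each search table $T$ of level $\ell$, each column $y$ votes for the candidate $v\in P_\ell$ that maximizes $|T[h(v)][y]|$. Ties are broken lexicographically, and no votes are cast if $P_\ell$ is empty.
> 3. Let $S_\ell$ be the set of candidates with more than $t/2$ votes in total.

**Theorem 1.** *SEARCH always runs in time $O(k^2Lt)$ and produces a set $S_L$ of at most $256k$ items. With probability at least $1-kL2^{-t}$, this set contains every heavy item.*

*Proof.* At most $ct$ votes are cast at each level. So $|S_\ell|\le2c=256k$ and $|P_\ell|\le4c$ for all $\ell$. Each vote takes one scan of $P_\ell$, so the total time is $O(Ltc^2)$.

Fix a heavy item $i$ and a level $\ell$, and put $p=i|_\ell$ and $\theta=1/(2\sqrt k)$. Then $|w_i|>2\theta$. Condition on the tables of levels below $\ell$. These determine $P_\ell$ and are independent of the tables of level $\ell$. Suppose that $p\in P_\ell$. Call a search table of level $\ell$ *good* if

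- (a) $|e_x|<\theta$ for every row $x$, and
- (b) $h(v)\ne h(p)$ for every candidate $v\ne p$.

By Lemma 2, (a) fails with probability at most $4k/c=1/32$. By pairwise independence, (b) fails with probability at most $|P_\ell|/b\le1/32$. In a good table, every candidate $v\ne p$ satisfies
$$|T[h(v)][f(i)]|=|e_{h(v)}|<\theta<|w_i|-|e_{h(p)}|\le|T[h(p)][f(i)]|,$$
so column $f(i)$ votes for $p$. By Lemma 1, more than $t/2$ tables are good except with probability $2^{-t}$. Therefore
$$\Pr\big[\,i|_\ell\in P_\ell\setminus S_\ell\,\big]\le2^{-t}.$$

If $i\notin S_L$, this event occurs at the first level $\ell$ with $i|_\ell\notin S_\ell$. A union bound over the $L$ levels and the heavy items completes the proof. ∎

**Using the Synopsis for Approximate Wavelets.** By locality, each stream update becomes $D$ coefficient updates, and we apply each of them to every table.

> QUERY. Run SEARCH. For $i\in S_L$, let $z_i$ be the median of $\xi(i)\,T[0][f(i)]$ over the $t$ value tables. Let $\Lambda$ consist of the $B$ items of $S_L$ with the largest $|z_i|$, or of all of $S_L$ if it has fewer. Return $R=\sum_{i\in\Lambda}z_i\psi_i$, as a list of pairs $(i,z_i)$.

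**Theorem 2 (main theorem).** *Let $B\ge1$ be an integer, $0<\epsilon,\eta\le1$ and $0<\delta<1$. Let $k$ be the least power of two with $k\ge7B/(\epsilon\eta)$, and let $t=\lceil\log(k(L+256)/\delta)\rceil$. For any fixed update stream over $[N]^d$, with probability at least $1-\delta$, QUERY returns a standard Haar representation $R$ with at most $B$ terms for which each of*
$$\|R\|^2,\qquad\sum_{i\in\Lambda}w_i^2,\qquad\|a\|^2-\|a-R\|^2$$
*is at least $\mathrm{OPT}-\epsilon\eta\|a\|^2$. In particular, if $\mathrm{OPT}\ge\eta\|a\|^2$, each is at least $(1-\epsilon)\eta\|a\|^2$.*

*The space and query time are $O\big((B/\epsilon\eta)^2\,d\log N\cdot\lambda\big)$. The time per stream update is $O(D\,d\log N\cdot\lambda)$, that is, $O(d\log^{d+1}N\cdot\lambda)$.*

*Proof.* Condition on $S_L$, which is independent of the value tables, and let $i\in S_L$. One value table gives the estimate $w_i+\xi(i)e_0$. By Lemma 2, this is within $1/k$ of $w_i$ except with probability $k^2/(16k^2)=1/16$. By Lemma 1, the median is within $1/k$ of $w_i$ except with probability $2^{-t}$. Together with Theorem 1, this shows that with probability at least $1-k(L+256)2^{-t}\ge1-\delta$,

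- $S_L$ contains every heavy item, and
- $|z_i-w_i|\le1/k$ for every $i\in S_L$.

Assume both, and put $z_i=0$ for $i\notin S_L$. Then
$$|z_i^2-w_i^2|\le3/k\quad\text{for every item }i.\tag{2}$$
For $i\in S_L$ this holds because $|z_i+w_i|\le2+1/k\le3$. For the other items it holds because they are not heavy.

Let $\Lambda^*$ index the $B$ largest values $w_i^2$. Among sets of at most $B$ items, $\Lambda$ maximizes the sum of $z_i^2$. Applying (2) on $\Lambda^*$, then (2) on $\Lambda$, and then (1), we obtain
$$\begin{aligned}
\|R\|^2&=\sum_{i\in\Lambda}z_i^2\ \ge\ \sum_{i\in\Lambda^*}z_i^2\ \ge\ \mathrm{OPT}-3B/k,\\
\sum_{i\in\Lambda}w_i^2&\ge\ \|R\|^2-3B/k\ \ge\ \mathrm{OPT}-6B/k,\\
\|a\|^2-\|a-R\|^2&\ge\ \sum_{i\in\Lambda}w_i^2-B/k^2\ \ge\ \mathrm{OPT}-7B/k.
\end{aligned}$$
Since $7B/k\le\epsilon\eta$, all three bounds follow.

There are $(L+1)t$ tables, each with $O(k^2)$ counters and three hash functions. A coefficient update changes one counter in each table, so a stream update costs $O(DLt)$. A query costs $O(k^2Lt)$ for SEARCH, $O(kt)$ for the medians by linear-time selection, and $O(k\log k)$ to sort $S_L$. Substituting $k<14B/(\epsilon\eta)$, $L=d\log N$ and $t=O(\lambda)$ gives the stated costs. ∎

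Only orthonormality and locality were used. Theorem 2 therefore holds for the non-standard Haar basis as well, with $D=1+(2^d-1)\log N$ and update time $O(d2^d\log^2N\cdot\lambda)$. The remark after [4, Theorem 4] prints this time with a single factor $\log N$. The count of coefficient updates and tree levels in [4] gives $\log^2N$, and we claim only that bound.

## 5 Related Work

The tables, the idea of sketching in the wavelet domain, and the plan of searching before keeping the $B$ largest estimates are all from [4]. Lemma 2 is the Count-Sketch calculation of Charikar, Chen and Farach-Colton [2], summed over the rows of a column. The value tables are their sketch.

Searching dyadic ranges is a standard technique; see Cormode and Muthukrishnan [5]. Kane et al. [9, Theorem 1] extend it to signed streams by a reduction to moment estimation. Larsen et al. [10] give a tree search based on the norms of the parts of a partition. Li, Nakos and Woodruff [11] run a tree search inside each hash bucket. Lists of hashed prefixes, grown bit by bit, also appear in the group-testing schemes of Cheraghchi and Nakos [3] and Price and Scarlett [13], where tests are disjunctions and nothing cancels.

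The closest argument to ours is Pagh's [12, Section 4], which builds on Gilbert et al. [8]. There each bucket proposes one index, and keeping the indices proposed in at least half of the repetitions bounds the size of the output. Our vote count is taken from that argument. To make its proposal, however, Pagh's bucket must recover a whole index from noisy bits, and it does so by decoding an expander code. Bringmann, Fischer and Nakos [1, Lemma 7] recently gave a proof of fast recovery that they describe as close in spirit to Pagh's. Our change is to hold the vote after every bit, over a list shared by all columns and repetitions. A column then chooses among only $O(k)$ strings, and a scan for the maximum replaces the decoder.

The methods of [1, 9, 10, 12] locate heavy items with space linear in $k$, up to logarithmic factors, whereas ours is quadratic. We do not improve on those bounds. The quadratic cost lies within the cubic bound of [4], and it pays for the rows that keep the candidates apart.

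## 6 Conclusions

The wavelet-tracking theorem of [4] follows from a second moment, a collision bound and a count of votes, with space and query bounds quadratic in $B/(\epsilon\eta)$. We chose the constants for ease of checking and have not evaluated the algorithm experimentally. It would be interesting to find an equally elementary search whose cost is linear in $k$.
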